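# Unfolding Linear Programs into Network Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension Reduction via Color Refinement (DRCR) folds a linear program along an equitable partition of its constraint matrix. Van der Hulst recently extended DRCR to reflection symmetries and, using network matrices, to integer variables. We ask which matrices arise by folding a totally unimodular matrix. First, we show that every integer matrix arises, even from a network matrix whose parts all have the same size. Second, we show that the smallest totally unimodular matrix with a given fold has doubly exponential size in the worst case. Third, we show that symmetry groups are far more restrictive. If a totally unimodular matrix is folded by a group of reflection symmetries, then, after scaling, every nonzero subdeterminant of the result is a power of two up to sign.

**Keywords:** linear programming, color refinement, reflection symmetry, total unimodularity, network matrix

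## 1 Introduction

Symmetry and total unimodularity are two of the most useful structures in a mixed-integer linear program. Symmetry allows variables to be aggregated, and total unimodularity allows integrality constraints to be dropped. Aggregation changes the constraint matrix, so a solver that uses both should know how much of total unimodularity is left afterwards. In this work we show that the answer depends sharply on how the aggregation was found. We first review the relevant earlier work.

**Folding and total unimodularity**

Bödi, Herr and Joswig [2] reduce a linear program to the fixed space of its symmetry group. Grohe, Kersting, Mladenov and Selman [8] replace the orbits of the group by an equitable partition, which color refinement finds in quasilinear time. Their method is known as DRCR, or *folding*. Van der Hulst [11] extends it to reflection symmetries. He also aggregates integer variables when a network matrix certifies that integer solutions can be recovered. His results show that integrality passes to the reduced problem, but they do not describe the reduced matrix. For symmetry-breaking inequalities, the preservation of integrality was studied by Hojny, Pfetsch and Verschae [10].

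It is classical that a quotient can fail to be totally unimodular. A bidirected graph is the quotient of a directed graph by an involution [19], and the resulting *binet* matrices generalize network matrices [1]. These examples are *dyadic*: every nonzero subdeterminant has the form $\pm2^k$ with $k\in\mathbb Z$. We know of no earlier work that asks whether folding can produce anything beyond scaled dyadic matrices.

**Universality results**

Every linear program can be encoded as a two-commodity flow problem [6, 12] or as a three-way transportation problem [5]. Neither class is totally unimodular.

The work closest to our construction comes from Banach space theory. Haller [9] recently embedded every finite-dimensional polyhedral normed space isometrically in the Lipschitz-free space of a finite metric space. His proof builds weighted lattice digraphs from the differentiation rule for box splines [3], and we use such digraphs as our starting point. They do not yet give an equitable partition of a network matrix, because the arcs that should index the rows contain cycles.

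**Contribution.** Our main result (Theorem 7) is that every integer matrix $A$ can be *unfolded*. There is a network matrix made of square blocks of equal size in which all row sums and column sums of block $(i,j)$ equal $A_{ij}$. Consequently, every linear program with an integer constraint matrix that DRCR cannot reduce is the output of DRCR on a network problem. The main step is an operation that removes cycles from a lattice digraph while preserving all of its degree identities.

The network matrix has doubly exponential size. Our second result (Theorem 10) shows that this is unavoidable, even for arbitrary totally unimodular matrices and parts of unequal size.

Our third result (Theorem 19) is that the fold of any totally unimodular matrix by a group of reflection symmetries is dyadic up to scaling. It is well known that color refinement can find coarser partitions than symmetry detection [8]. For totally unimodular matrices, the two methods thus also differ in the class of problems that they can output.

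**Outline.** Section 2 fixes the notation. Section 3 constructs the unfolding, and Section 4 proves the lower bound on its size. Section 5 treats symmetry groups, and Section 6 discusses consequences and open questions.

## 2 Folds and Unfoldings

### 2.1 Equitable partitions

We follow the notation of [11]. Let $M\in\mathbb R^{V\times W}$, and let $\mathcal P$ and $\mathcal Q$ be partitions of $V$ and $W$. The pair $(\mathcal P,\mathcal Q)$ is *equitable* if every block $M_{P,Q}$ has constant row sums and constant column sums. The columns of $\Pi_{\mathcal P}$ are the indicator vectors $\mathbf 1_P$, and those of $\widetilde\Pi_{\mathcal P}$ are the vectors $\mathbf 1_P/|P|$.

**Definition 1.** The *fold* of $M$ along an equitable partition is $A=\Pi_{\mathcal P}^{\top}M\widetilde\Pi_{\mathcal Q}$, and $M$ is an *unfolding* of $A$. The unfolding is *uniform of order $N$* if all parts have size $N$.

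Thus $A_{PQ}$ is the common column sum of $M_{P,Q}$. In a uniform unfolding it is also the common row sum. Summing each block by rows and by columns gives

$$M\widetilde\Pi_{\mathcal Q}=\widetilde\Pi_{\mathcal P}A,\qquad \Pi_{\mathcal P}^\top M=A\Pi_{\mathcal Q}^\top. \tag{1}$$

We write $F(M,b,\ell,u,c)$ for the linear program $\min\{c^\top x\mid Mx=b,\ \ell\le x\le u\}$. An equitable partition of this program is an equitable partition of $M$ on whose parts $b,\ell,u,c$ are constant. DRCR computes the coarsest one and returns the equivalent *reduced program*
$$F(A,\ \Pi_{\mathcal P}^\top b,\ \Pi_{\mathcal Q}^\top\ell,\ \Pi_{\mathcal Q}^\top u,\ \widetilde\Pi_{\mathcal Q}^\top c).$$

### 2.2 Reflection symmetries

A *reflection symmetry* of $M$ is a pair $(C,D)$ of signed permutation matrices with $CM=MD$. Let $G$ be a group of such pairs. A row orbit $P$ is *bipolar* if $Ce_v=-e_v$ for some $v\in P$ and some $(C,D)\in G$. Otherwise it is *unipolar*, and there are signs $\gamma_v$ such that $G$ permutes the vectors $\gamma_ve_v$ with $v\in P$. Unipolar column orbits and their signs $\lambda_w$ are defined in the same way.

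The *fold of $M$ by $G$* is obtained by deleting the bipolar orbits, multiplying the remaining rows and columns by their signs, and folding along the orbits. This is the matrix of the corresponding reflection reduction in [11].

### 2.3 Network matrices

Consider a digraph whose arcs are partitioned into a spanning tree $V$ and a set $W$. Its *network matrix* has $M_{vw}=1$ if the tree path from the tail of $w$ to its head uses $v$ forwards, $M_{vw}=-1$ if it uses $v$ backwards, and $M_{vw}=0$ otherwise.

Network matrices are totally unimodular. If $M$ is totally unimodular and $b$ is integral, then $Mx=b$ has an integral solution whenever it has a real one [16].

## 3 Unfolding an Integer Matrix

We first illustrate the construction on a small matrix.

**Example 2.** Consider the star in $\mathbb Z^2$ with arcs $(-e_1,0)$, $(0,e_1)$, $(-e_2,0)$ and $(0,e_2)$. Add the arcs $(-e_1,e_2)$ and $(-e_2,e_1)$ in direction $(1,1)$, and the arcs $(-e_1,-e_2)$ and $(e_2,e_1)$ in direction $(1,-1)$. Grouping the arcs by direction, we obtain the following network matrix and fold:

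$$M=\left[\begin{array}{rr|rr}1&0&1&0\\0&1&0&1\\\hline0&1&-1&0\\1&0&0&-1\end{array}\right],\qquad A=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

The columns of $A$ are the directions of the added arcs. Note that $\det A=-2$.

In the rest of this section, $A$ is an integer matrix with rows $1,\dots,m$ and a disjoint set $J$ of $n$ columns, and $\Delta=\max|A_{ij}|\geq 1$. A zero column can be unfolded into zero blocks, so we assume that there are none.

### 3.1 Balanced digraphs

We call $1,\dots,m$ the *row colors* and the members of $J$ the *column colors*. For a row color let $p_i=e_i$, and for a column color let $p_j$ be column $j$ of $A$.

We consider finite digraphs, with parallel arcs allowed, in which every arc has a color and every node $x$ has a *position* $f(x)\in\mathbb Z^m$. Every arc $(x,y)$ of color $k$ must satisfy $f(y)-f(x)=p_k$. Different nodes may have the same position. Let $\partial_k(x)$ be the number of arcs of color $k$ entering $x$ minus the number leaving $x$.

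**Definition 3.** Such a digraph is *balanced of order $N$* if every color has exactly $N\ge1$ arcs and

$$\partial_j(x)=\sum_{i=1}^mA_{ij}\,\partial_i(x)\qquad\text{for all nodes }x\text{ and all }j\in J. \tag{2}$$

Its *row graph* is the undirected multigraph formed by all nodes and the arcs with a row color. Its *shadow* is the image of the row graph under $f$.

Balance is preserved by translations, by disjoint unions, and by identifying nodes that have the same position. Such an identification creates no loops, since all $p_k$ are nonzero.

**Lemma 4.** *If the row graph of a balanced digraph of order $N$ is a tree, then its network matrix $M$ is a uniform unfolding of $A$ of order $N$.*

*Proof.* Let $P_i$ and $Q_j$ be the color classes. For $w=(x,y)\in Q_j$, the sum $\sum_{v\in P_i}M_{vw}$ is the displacement in coordinate $i$ along the tree path from $x$ to $y$. It equals $f_i(y)-f_i(x)=A_{ij}$.

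For the row sums, view $M\mathbf 1_{Q_j}$ and $\sum_iA_{ij}\mathbf 1_{P_i}$ as flows on the tree. Their net inflows at a node $x$ are the two sides of (2). A flow on a tree is determined by its net inflows, so the two vectors are equal. ∎

### 3.2 An initial balanced digraph

The first two paragraphs of the next proof are Haller's argument [9], applied to the vectors $p_k$. We use every direction twice in order to control the incidences.

**Lemma 5.** *Let $R=2(n\Delta+1)$ and $q=(m+n)(R+1)^m$. There is a balanced digraph of order at most $q(q\Delta)^q$, with positions in $\{0,\dots,R\}^m$, in which every node is incident with an arc of every color.*

*Proof.* Let $\psi(x)=\prod_i\cos^2(\pi x_i/2)$ on $(-1,1)^m$, and let $\psi=0$ elsewhere. This function is nonnegative, compactly supported and continuously differentiable, and $\sum_{z\in\mathbb Z^m}\psi(x+z)=1$ for all $x$. The commuting operators
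$$(B_kh)(x)=\int_0^1h(x-tp_k)\,dt$$
preserve these four properties. For such functions $h$ they also satisfy
$$\{B_kh>0\}=\{h>0\}+[0,p_k],\qquad p_k^\top\nabla(B_kh)(x)=h(x)-h(x-p_k).$$
Let $\varphi=\big(\prod_lB_l^2\big)\psi$ and $\varphi_k=B_k\big(\prod_{l\ne k}B_l^2\big)\psi$, so that $\varphi=B_k\varphi_k$.

The nodes are the points $z\in\mathbb Z^m$ with $\varphi(z)>0$. Whenever $\varphi_k(z)>0$, both $z$ and $z+p_k$ are nodes, and we add the arc $(z,z+p_k)$ with color $k$ and weight $\varphi_k(z)$. Every color has total weight $1$. The net weight of color $k$ entering $z$ is
$$\varphi_k(z-p_k)-\varphi_k(z)=-p_k^\top\nabla\varphi(z).$$
This is linear in $p_k$, so the weighted version of (2) holds.

The nodes lie in $(-1,1)^m+\sum_k[0,2p_k]$. After a translation they lie in $\{0,\dots,R\}^m$, so there are at most $q$ arcs. For each $k$ there is a set $Y$ with $\{\varphi_k>0\}=Y+[0,p_k]$ and $\{\varphi>0\}=Y+[0,2p_k]$. Hence every node $z$ has $\varphi_k(z)>0$ or $\varphi_k(z-p_k)>0$, and is incident with color $k$.

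It remains to make the weights integral. Equation (2) and the equality of the total weights form a homogeneous system with integer coefficients of absolute value at most $\Delta$. Add the constraints that all weights are at least $1$. The resulting polyhedron is nonempty and pointed. By Cramer's rule, a positive integer multiple of one of its vertices is integral with entries at most $(q\Delta)^q$. We use these entries as arc multiplicities. ∎

### 3.3 Removing the cycles

We treat the row colors one at a time. For $1\le i\le m+1$, a balanced digraph is *at stage $i$* if the following hold.

- **(a)** Every arc with a color in $\{1,\dots,i-1\}$ is a bridge of the row graph.
- **(b)** Every node incident with a color in $\{i,\dots,m\}$ is incident with at least $(m-i+1)\Delta$ arcs of each column color.
- **(c)** The coordinates $i,\dots,m$ of all positions lie in $[0,R]$.

The idea is to superimpose many translates in direction $e_i$, so that the arcs of color $i$ line up into long paths. We then cut each path at a height that no other cut uses.

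**Lemma 6.** *Let $D$ be balanced of order $N$ and at stage $i\le m$, and let $L=R+2N$. There is a balanced digraph of order $2LN$ at stage $i+1$ whose shadow is the union of the translates of the shadow of $D$ by $0,e_i,\dots,(L-1)e_i$.*

*Proof.* We call the $i$-th coordinate of a position its *height*. The construction has three steps.

*Stretching.* Take $L$ disjoint copies of $D$, and give the node $(x,t)$ of copy $t\in\{0,\dots,L-1\}$ the position $f(x)+te_i$. Identify $(x,t)$ and $(y,t')$ whenever they have the same height and $x$ and $y$ are connected by arcs of color $i$ in $D$, ignoring directions. Such nodes have the same position, so the result is balanced.

Now take two disjoint copies of this result, and call corresponding nodes or arcs *twins*. The digraph obtained is balanced of order $2LN$. A *layer* consists of all nodes of one height in one of the two copies.

For an arc $(x,y)$ of color $i$ in $D$, the nodes $(y,t)$ and $(x,t+1)$ were identified. Hence the $L$ translates of this arc form a directed path, which we call a *strand*. There are $2N$ strands. By (c), each starts at height at most $R-1$ and ends at height at least $L$.

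*Cutting.* Assign the $2N$ heights $R,\dots,L-1$ bijectively to the strands. For each strand, let $z$ be its node at the assigned height, and let $z'$ be the twin of $z$. Replace the strand by two directed paths of color $i$ with new inner nodes. One runs from the start of the strand to $z$, and the other from $z'$ to the end of the strand.

The number of arcs does not change. The only effect on the functions $\partial_k$ is that $\partial_i(z)$ increases by one and $\partial_i(z')$ decreases by one.

*Rebalancing.* Consider such a pair $z,z'$ and a column color $j$. By (b), we can choose $|A_{ij}|$ arcs of color $j$ incident with $z$. Suppose that $A_{ij}>0$. If a chosen arc leaves $z$, move its tail to $z'$. If it enters $z$, move the head of its twin from $z'$ to $z$. Each move increases $\partial_j(z)$ by one and decreases $\partial_j(z')$ by one. If $A_{ij}<0$, exchange the roles of $z$ and $z'$.

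This restores (2). Different strands have different assigned heights, so their moves involve different arc ends, and no node loses more than $\Delta$ arcs of any column color.

The final digraph is balanced and has the stated order and shadow. It satisfies (c). It also satisfies (b), since the new inner nodes meet only color $i$. It remains to prove (a).

An arc with a row color other than $i$ has both ends in one layer. A layer with height in $\{R,\dots,L-1\}$ meets exactly one arc of color $i$, which is therefore a bridge. Each of the $4N$ new paths has such an arc at one end, and its inner nodes have degree two. Hence all arcs of color $i$ are bridges, and every cycle of the row graph lies in a single layer.

Distinct nodes of a layer come from distinct components of color $i$ in $D$, and distinct row arcs of a layer come from distinct arcs of $D$. A cycle in a layer thus gives a cycle in the row graph of $D$ with the arcs of color $i$ contracted. A bridge remains a bridge when other edges are contracted, so the cycle uses no color smaller than $i$. ∎

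### 3.4 The unfolding

**Theorem 7.** *Every nonzero $A\in\mathbb Z^{m\times n}$ with entries of absolute value at most $\Delta$ has a uniform unfolding that is a network matrix, of order at most $2^{(n\Delta+1)^{O(m)}}$.*

*Proof.* Replace every arc of the digraph of Lemma 5 by $m\Delta$ parallel copies. The result is at stage $1$. Apply Lemma 6 for $i=1,\dots,m$, with lengths $L_1,\dots,L_m$. The row graph of the final digraph is a forest.

We claim that its shadow is connected. This shadow is the union of the translates of the initial shadow by the points of the box $\mathcal B=\prod_i\{0,\dots,L_i-1\}$. Let $s$ be an initial position, and let $z,z+e_i\in\mathcal B$. The initial shadow contains the edge $\{s,s+e_i\}$ or the edge $\{s-e_i,s\}$. Translating it by $z$ or by $z+e_i$, respectively, gives the edge $\{s+z,s+z+e_i\}$. Thus $s+\mathcal B$ is connected. Since $L_i>R$, all sets $s+\mathcal B$ contain $(R,\dots,R)$, and the claim follows.

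As long as the forest is disconnected, two of its components therefore have nodes with the same position. Identifying two such nodes preserves balance and creates no cycle. We eventually obtain a tree, and Lemma 4 applies.

For the order, let $N_i$ be the order after $i$ applications of Lemma 6, and let $\nu_i=6\max(N_i,R)$. From $N_i=2(R+2N_{i-1})N_{i-1}$ we get $\nu_i\le\nu_{i-1}^2$. Hence $\log N_m\le2^m\log\nu_0$, which is $(n\Delta+1)^{O(m)}$ by Lemma 5. ∎

Applying the theorem to $A^\top$ gives a uniform unfolding of $A$ that is a transposed network matrix.

**Corollary 8.** *Every linear program $F(A,b,\ell,u,c)$ with integral $A$ is the reduced program of a linear program whose constraint matrix is a network matrix. If DRCR cannot reduce $F(A,b,\ell,u,c)$, then it is exactly the output of DRCR on that network problem.*

*Proof.* Let $M$ and $(\mathcal P,\mathcal Q)$ come from Theorem 7. The program $F(M,\widetilde\Pi_{\mathcal P}b,\widetilde\Pi_{\mathcal Q}\ell,\widetilde\Pi_{\mathcal Q}u,\Pi_{\mathcal Q}c)$ reduces along $(\mathcal P,\mathcal Q)$ to the given one. The parts of its coarsest equitable partition are unions of parts of $(\mathcal P,\mathcal Q)$. Since the row sums and column sums of block $(i,j)$ both equal $A_{ij}$, these unions form an equitable partition of $F(A,b,\ell,u,c)$. If that program cannot be reduced, then $(\mathcal P,\mathcal Q)$ is the coarsest equitable partition. ∎

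## 4 The Size of an Unfolding

Total unimodularity does not restrict the entries of the fold, but it does restrict the sizes of the parts. The denominators in the next lemma are closely related to the lcm-circuit imbalance of Ekbatani, Natura and Végh [7].

**Lemma 9.** *Let $A$ be the fold of a totally unimodular matrix $M$. Let $B$ be a nonsingular square submatrix of $A$, and let the part $P$ index one of its rows. Then $|P|\,B^{-1}e_P$ is integral.*

*Proof.* By deleting the other parts we may assume that $A=B$. Let $y=|P|B^{-1}e_P$. By (1) we have $M\widetilde\Pi_{\mathcal Q}y=\widetilde\Pi_{\mathcal P}By=\mathbf 1_P$. Hence $Mx=\mathbf 1_P$ has an integral solution $x$. Again by (1), $B\Pi_{\mathcal Q}^\top x=\Pi_{\mathcal P}^\top Mx=|P|e_P$. So $y=\Pi_{\mathcal Q}^\top x$, which is integral. ∎

**Theorem 10.** *For all $m,\Delta\ge2$ there is an $m\times m\Delta$ integer matrix, with entries of absolute value at most $\Delta$, all of whose totally unimodular unfoldings have at least $2^{\Delta^m-2}$ rows.*

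*Proof.* Index the rows by $0,\dots,m-1$, and the columns by the pairs $(k,d)$ with $0\le k<m$ and $0\le d<\Delta$. Column $(k,d)$ has entry $d$ in row $0$. In row $i\ge1$ it has entry $\Delta$ if $k=i-1$, entry $-1$ if $k=i$, and entry $0$ otherwise.

Let $1\le t<\Delta^m$, write $t=\sum_kd_k\Delta^k$ in base $\Delta$, and let $B$ consist of the columns $(k,d_k)$. The rows $i\ge1$ of $By$ vanish exactly if $y_k=\Delta^ky_0$ for all $k$, and row $0$ then equals $ty_0$. Thus $B$ is nonsingular and $(B^{-1}e_0)_0=1/t$.

By Lemma 9, the size of the part that corresponds to row $0$ is divisible by every $t<\Delta^m$. The claim follows from the bound $\operatorname{lcm}(1,\dots,K)\ge2^{K-1}$ [13]. ∎

For $\Delta\ge m$, Theorems 7 and 10 show that the smallest unfolding of this matrix has size $2^{\Delta^{\Theta(m)}}$.

## 5 Folding by Reflection Symmetries

The fold in Example 2 comes from a symmetry of order two, so symmetry groups can introduce the prime $2$. In this section we show that they introduce no other prime. We first reduce to a statement about four vectors in a plane, and then decompose a smallest counterexample. Seymour's decomposition need not be invariant under the group, so the separation has to be chosen with care.

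### 5.1 Unimodular systems

A *unimodular system* is a finite set $S=-S$ of nonzero real vectors whose coordinates, in a basis chosen from $S$, form a totally unimodular matrix. Its *elements* are the pairs $\pm s$, and they form a regular matroid. Subsets of $S$ are understood to be sets of elements, and $|X|$ counts elements. We use the matroid terminology of [14].

We write $\langle X\rangle$ for the span of $X$. Subsets of $S$ are unimodular, and so is the set of nonzero images of $S$ modulo the span of a subset. The linear dependency on a circuit has coefficients $\pm1$. A *triangle* is a set $\{\pm t_1,\pm t_2,\pm(t_1-t_2)\}$ with $t_1,t_2$ independent. For $X\subseteq S$ let
$$K(X)=\langle X\rangle\cap\langle S\setminus X\rangle,\qquad \kappa(X)=\dim K(X)=r(X)+r^*(X)-|X|.$$
The function $\kappa$ is symmetric and submodular, and is the same in the dual matroid. We need the following known results; see [17] and the books [14, 18].

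**Proposition 11.**

1. *A matroid isomorphism between unimodular systems is induced by a linear isomorphism. For connected systems, this map is unique up to sign.*
2. *If the spans of two unimodular systems meet exactly in the span of a common triangle, then their union is unimodular. It is graphic if both are graphic* [4].
3. *Suppose that $S$ is connected and $\kappa(X)=1$, or that $S$ is 3-connected, $\kappa(X)=2$ and $|X|,|S\setminus X|\ge3$. Then $K(X)$ contains a unique pair or triangle $T(X)$, respectively, such that $S\cup T(X)$ is unimodular.*
4. *A unimodular system that is not graphic has rank at least $4$ and at least $9$ elements.*
5. *A 3-connected unimodular system $S$ that is not graphic, cographic or $R_{10}$ has an $R_{12}$ minor. This minor has a partition $(E_1,E_2)$ with $\kappa(E_1)=2$ such that $E_1\cup T(E_1)\cong M^*(K_{3,3})$ in $R_{12}$ and $E_2\cup T(E_2)\cong M^*(K_{3,3})$ in its dual. Moreover, $S$ has a subset $X$ with $\kappa(X)=2$, $E_1\subseteq X$ and $E_2\subseteq S\setminus X$.*

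Statement 3 is the geometric form of the facts that the parts of a 2-sum or 3-sum are minors and that Y–Δ exchanges preserve regularity. Uniqueness follows from statement 1, because the binary representation of $S$ determines the matroid of $S\cup T(X)$. Adding $T(X)$ preserves connectivity and 3-connectivity, so statement 3 can be applied repeatedly. Statement 4 follows from Tutte's excluded minors for graphic matroids.

### 5.2 Averages over a group

Let a finite group $G$ act linearly on $\langle S\rangle$ and preserve $S$. From now on $\pi=|G|^{-1}\sum_{g\in G}g$ denotes the averaging map.

For pairwise independent vectors $u_1,\dots,u_4$ in a plane, write $[ij]=\det(u_i,u_j)$ and consider
$$\big|[12][34]\big|,\qquad\big|[13][24]\big|,\qquad\big|[14][23]\big|. \tag{3}$$
By the Plücker relation, one of these numbers is the sum of the other two. We call the vectors *harmonic* if the numbers are in proportion $1:1:2$ in some order. Equivalently, all their ratios are powers of two. This property is invariant under scaling the vectors and under injective linear maps.

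**Lemma 12.** *Let $u_1,\dots,u_4\in\pi(S)$ be coplanar and pairwise independent, and let $p$ be a prime that does not divide $|G|$. Then all ratios $[kl]/[ij]$ are rational, with numerator and denominator coprime to $p$. In particular, $|G|$ is even.*

*Proof.* Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator coprime to $p$, and let $O_i$ be an orbit with average $u_i$. For $i\ne j$, the vector $u_k$ lies in $\langle O_i\cup O_j\rangle$ and is a $\mathbb Z_{(p)}$-combination of $S$. By unimodularity it is a $\mathbb Z_{(p)}$-combination of $O_i\cup O_j$. Applying $\pi$ gives $u_k\in\mathbb Z_{(p)}u_i+\mathbb Z_{(p)}u_j$. Hence $[kl]/[ij]\in\mathbb Z_{(p)}$, and the same holds for its inverse. For $p=2$ this contradicts the Plücker relation. ∎

**Lemma 13.** *Suppose that $G$ fixes every vector of a triangle $T\subseteq S$. If $s\in S$ and $\pi(s)\in\langle T\rangle$, then $\pi(s)$ is a multiple of a vector of $T$.*

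*Proof.* Otherwise we can write $T=\{\pm t_1,\pm t_2,\pm(t_1-t_2)\}$ and $\pi(s)=\alpha t_1+\beta t_2$ with $\alpha,\beta>0$. This is a positive dependency among $-t_1$, $-t_2$ and the vectors of the orbit $Gs$. It contains a circuit with positive coefficients, which has the form
$$\sum_{c\in C}c=\varepsilon_1t_1+\varepsilon_2t_2,\qquad \emptyset\ne C\subseteq Gs,\quad\varepsilon_1,\varepsilon_2\in\{0,1\}.$$
Applying $\pi$ shows that $\varepsilon_1=\varepsilon_2=1$. Modulo the span of all but one vector of $C$, the vectors $t_1,t_2$ remain independent, and the image of $S$ contains $t_1$, $t_2$, $t_1-t_2$ and $t_1+t_2$. This contradicts unimodularity. ∎

### 5.3 Minimal counterexamples

We call $(S,G)$ a *counterexample* if $\pi(S)$ contains coplanar, pairwise independent vectors $u_1,\dots,u_4$ that are not harmonic. It is *minimal* if $|S|$ is as small as possible. A minimal counterexample consists of four orbits $O_1,\dots,O_4$ of elements, with $\pi(O_i)=\{\pm u_i\}$, and $\pi\langle S\rangle$ is a plane. For each element $e\in O_i$, let $a_e$ be its representative with $\pi(a_e)=u_i$. Then $G$ permutes the vectors $a_e$.

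**Lemma 14.** *The dual of a minimal counterexample is a minimal counterexample. In particular, its matroid is both simple and cosimple.*

*Proof.* Let $E$ be the set of elements, and let $\mathcal L\subseteq\mathbb R^E$ be the space of dependencies of the $a_e$. The group $G$ permutes the coordinates and preserves $\mathcal L$. We may identify $S$ with the orthogonal projections of the signed unit vectors onto $\mathcal L^\perp$. Their projections onto $\mathcal L$ form the dual system $S^*$.

The fixed space $\mathcal F\subseteq\mathbb R^E$ has the orthonormal basis $\mathbf 1_{O_i}/\sqrt{|O_i|}$, and averaging commutes with both projections. Up to scaling, the $u_i$ are therefore the projections of this basis onto the plane $\mathcal F\cap\mathcal L^\perp$. The averages of $S^*$ are, up to scaling, its projections onto the orthogonal plane $\mathcal F\cap\mathcal L$.

The Plücker coordinates of orthogonal planes in $\mathbb R^4$ agree, up to signs and a common factor, after passing to complementary index pairs. So the numbers (3) have the same ratios in both cases, and $S^*$ is a counterexample. If it had zero or parallel vectors, discarding them would give a smaller one. ∎

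**Lemma 15.** *A 3-connected minimal counterexample is not graphic, cographic or $R_{10}$.*

*Proof.* Suppose that $S$ is graphic. By Proposition 11(1), we may take $S$ to consist of the vectors $\pm(e_x-e_y)$ for the edges $xy$ of a 3-connected graph. By Whitney's theorem [14], every automorphism of its matroid comes from a unique graph automorphism. Each $g\in G$ therefore acts as a permutation of the nodes times a global sign, and the action extends to the space spanned by all $e_x$.

The nonzero vectors $\pi(e_x)$, taken once up to sign, have disjoint supports and thus form a basis of the fixed space. In this basis, each $u_i$ is an integer vector of $\ell_1$-norm at most $2$. Choose two coordinates onto which the plane of the $u_i$ projects injectively. Then $|[ij]|\in\{1,2,4\}$ for all $i\neq j$, so the $u_i$ are harmonic. The cographic case follows by Lemma 14.

Suppose that $S\cong R_{10}$. We may assume that $G$ acts faithfully. If $|G|$ is a power of two, then the $u_i$ are harmonic by Lemma 12. So $G$ contains some $g$ of odd prime order, and $g$ permutes the ten elements nontrivially by Proposition 11(1).

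If $g$ fixes no element, then it has two cycles of length five. If it fixes an element $e$, then it acts on $R_{10}\setminus e\cong M(K_{3,3})$ as a graph automorphism of order three. Such an automorphism fixes no edge, so $g$ has four cycles in total. The cycles of $g$ refine the four orbits of $G$, so they must be these orbits. The group generated by $g$ then gives the same averages as $G$ and has odd order. This contradicts Lemma 12. ∎

We call $X\subseteq S$ a *branch* if any two of its images under $G$ are equal or disjoint.

**Lemma 16.** *A minimal counterexample has no branch $X$ such that*

1. *$\kappa(X)=0$ and $\emptyset\ne X\ne S$, or*
2. *$S$ is connected, $\kappa(X)=1$ and $|X|,|S\setminus X|\ge2$, or*
3. *$S$ is 3-connected, $\kappa(X)=2$, $|X|\ge5$ and $|S\setminus X|\ge4$.*

*Proof.* Let $X=X_1,\dots,X_k$ be the distinct images of $X$. Let $T_l=T(X_l)$, where $T_l=\emptyset$ if $\kappa(X)=0$. Write $T=T_1$, $U=\langle X\rangle$ and $K=K(X)$. In all three situations, $|T|<|X|$ and $|T|<|S\setminus X|$.

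By uniqueness, $G$ permutes the $T_l$. For $l'\ne l$ we have $T_l\subseteq\langle S\setminus X_{l'}\rangle$, so adding $T_l$ does not change $K(X_{l'})$. Repeated use of Proposition 11(3) shows that $S\cup\bigcup_lT_l$ is unimodular. Let
$$S_0=\Big(S\setminus\bigcup_lX_l\Big)\cup\bigcup_lT_l,\qquad U_0=\langle S_0\rangle.$$
The space $U_0$ and the sets $X_{l'}$ with $l'\ne l$ lie in $\langle S\setminus X_l\rangle$. Hence
$$\langle S\rangle/U_0=\bigoplus_{l=1}^k\langle X_l\rangle/K(X_l). \tag{4}$$

Let $H$ be the stabilizer of $X$, and let $\rho$ be averaging over $H$, so that $\pi\rho=\pi$. The group $G$ permutes the summands of (4) transitively. Thus the $G$-fixed vectors of (4) correspond to the $H$-fixed vectors of $U/K$. With $d=\dim\rho(U)-\dim\rho(K)$, we get $\dim\pi(U_0)=2-d$. For each value of $d$ we find a smaller counterexample.

**Case 1: $d=0$.** Here $\rho(U)=\rho(K)$. For every $s\in X$, the nonzero vector $\rho(s)$ is a multiple of some $\rho(t)$ with $t\in T$. This is clear if $\dim\rho(K)\le1$, and otherwise it follows from Lemma 13 applied to $(X\cup T,H)$. Hence $(S_0,G)$ is a smaller counterexample.

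**Case 2: $d=2$.** Here $\pi(U_0)=0$, so all four $u_i$ lie in $\pi(X)$. The map $\pi$ induces an isomorphism from $\rho(U)/\rho(K)$ to the plane $\pi\langle S\rangle$. The image of $X$ in $U/K$ is the contraction of $S$ by $S\setminus X$. With the group $H$, it is a smaller counterexample.

**Case 3: $d=1$.** At least three of the $u_i$ lie outside the line $\pi(U_0)$, and these lie in $\pi(X)$. So $\pi(U)$ is the whole plane. Since $\pi(U)/\pi(K)$ is a quotient of $\rho(U)/\rho(K)$, we have $\pi(K)=\pi(U_0)$. Thus every $u_i$ is a multiple of a vector in $\pi(X\cup T)$. If $\dim\rho(U)=2$, then $\pi$ is injective on $\rho(U)$, and $(X\cup T,H)$ is a smaller counterexample.

Otherwise $\dim\rho(U)=3$, the set $T$ is a triangle, and $H$ fixes $K$ pointwise. Choose a translate $K'\ne K$ of $K$ in $\rho(U)$. Let $Y$ be the set of points of $K'$ that are multiples of some $\rho(s)$ with $s\in X$. Every $u_i\notin\pi(K)$ is a multiple of a vector in $\pi(Y)$.

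We claim that the difference of any two points $y,y'\in Y$ is a multiple of a vector of $T$. Let $y$ be a multiple of $\rho(s)$. The $H$-fixed part of $\langle Hs\rangle$ is $\mathbb Ry$. Hence $K$ maps isomorphically onto the fixed space of $U/\langle Hs\rangle$. Lemma 13, applied in this quotient, gives $y'\in\mathbb Ry+\mathbb Rt$ for some $t\in T$. Since $y,y'\in K'$, we get $y'-y\in\mathbb Rt$.

Suppose that $Y$ lies on a line, with direction $t\in T$. The plane $\langle Y\rangle$ contains $t$, and $\pi$ maps it isomorphically onto $\pi\langle S\rangle$. In particular, $\pi(t)$ spans $\pi(K)$. Again $(X\cup T,H)$ is a smaller counterexample.

Four points that are not all collinear determine at least four directions. So in the remaining case, $Y$ consists of three points whose differences have the three directions of $T$. After scaling $K'$, these differences lie in $T$, and $T\cup\pm Y$ is a unimodular system with matroid $M(K_4)$.

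Since $H$ fixes $Y$ pointwise, $Y$ has a well-defined image $Y_l$ in each $\langle X_l\rangle$. By (4) and Proposition 11(2), the system $S_0\cup\bigcup_l\pm Y_l$ is unimodular. Choose $t\in T$ with $\pi(t)\ne0$. Then $S\setminus\bigcup_lX_l$, the sets $\pm Y_l$ and the orbit $\pm Gt$ together form a counterexample for $G$. It has at most $|S|-k|X|+4k<|S|$ elements. ∎

### 5.4 An invariant 3-separation

The next lemma supplies the branch that we need. The crossing patterns in its proof are special cases of the flowers of Oxley, Semple and Whittle [20], but we do not need their theory.

**Lemma 17.** *Let $S$ be a 3-connected unimodular system that is not graphic, cographic or $R_{10}$, and let $G$ be a group of automorphisms of its matroid. Then $S$ has a branch $Z$ with $\kappa(Z)=2$, $|Z|\ge6$ and $|S\setminus Z|\ge4$.*

*Proof.* Consider sets $X$ with $\kappa(X)\le2$ and $|S\setminus X|\ge3$. For $|X|\le2$ we define $T(X)=X$, so that $T(X)$ always spans $K(X)$. Let $\widehat X=X\cup T(X)$. We call $X$ *planar* if $\widehat X$ is graphic both when it is formed in $S$ and when it is formed in $S^*$. By Proposition 11(4), a nonplanar set has at least six elements.

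*Step 1: some nonplanar set has at most $|S|/2$ elements.* Take $X$ from Proposition 11(5), and let $C$ be the set that is contracted to obtain $R_{12}$.

Suppose that $y_1\in\langle E_1\rangle$ and $y_2\in\langle E_2\rangle$ agree modulo $\langle C\rangle$. Write $y_1-y_2=c_1+c_2$ with $c_1\in\langle C\cap X\rangle$ and $c_2\in\langle C\setminus X\rangle$. Then $y_1-c_1\in K(X)$. By comparing dimensions, $K(X)$ maps isomorphically onto the space $K(E_1)$ of the minor. By uniqueness, $T(X)$ maps onto $T(E_1)$.

Since $K(X)\cap\langle C\rangle=0$, we also have $\langle X\rangle\cap\langle C\rangle=\langle C\cap X\rangle$. Thus $\widehat X$ has $E_1\cup T(E_1)\cong M^*(K_{3,3})$ as a minor and is not graphic. The same argument in $S^*$ shows that $S\setminus X$ is nonplanar. The smaller of the two sets is as required.

From now on, let $X$ be a nonplanar set of minimum size. The statement of the lemma is self-dual, so we may assume that $\widehat X$ is not graphic in $S^*$.

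*Step 2: if an image $Y\ne X$ of $X$ meets $X$, then $K(X)=K(Y)$ in $S$.* Let $X_1=X\cap Y$ and $X_2=X\setminus Y$. If $|X_1|\ge2$, then $|S\setminus(X\cup Y)|\ge2$ by Step 1, and submodularity gives $\kappa(X_1)\le4-\kappa(X\cup Y)\le2$. If $|X_2|\ge2$, then $\kappa(X_2)\le4-\kappa(Y\setminus X)\le2$. For single elements these bounds are trivial. By minimality, $X_1$ and $X_2$ are planar.

In both $S$ and $S^*$ we have
$$K(X)\subseteq K(X_1)+K(X_2),\qquad\langle X_1\rangle\cap\langle X_2\rangle=K(X_1)\cap K(X_2). \tag{5}$$
For the inclusion, write $y\in K(X)$ as $y_1+y_2$ with $y_i\in\langle X_i\rangle$. Then $y_1=y-y_2\in\langle S\setminus X_1\rangle$, and likewise for $y_2$. The equality is immediate.

We now work in $S^*$. By repeated use of Proposition 11(3), the system $T(X)\cup T(X_1)\cup T(X_2)$ is unimodular, and by (5) it spans $K(X_1)+K(X_2)$. If it had rank at most three, it would be graphic. We could then attach each $\widehat X_i$ with $|X_i|\ge3$ along $T(X_i)$ using Proposition 11(2). This would give a graphic system containing $\widehat X$, a contradiction.

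Hence $\kappa(X_1)=\kappa(X_2)=2$, and (5) gives $r^*(X)=r^*(X_1)+r^*(X_2)$. It follows that
$$r(X_1)+r(X_2)-r(X)=\kappa(X_1)+\kappa(X_2)-\kappa(X)=2.$$
By (5) in $S$, we get $K(X_1)=K(X_2)=K(X)$. Exchanging $X$ and $Y$ gives $K(X_1)=K(Y)$.

*Step 3: choosing the branch.* Let $K=K(X)$, and let $Z$ be the union of all images $Y$ of $X$ with $K(Y)=K$. The members of $G$ are induced by linear maps, so Step 2 shows that $Z$ is a branch.

Consider the matroid represented by the vectors of $S$ modulo $K$. Each of these images $Y$ is a union of its components, and hence so is $Z$. Therefore $K(Z)\subseteq K$. If $|S\setminus Z|\ge4$, then $Z$ is as required.

Otherwise every image of $X$ meets $Z$, so $G$ preserves $K$. It then permutes the components of the above matroid that are not loops, and each such component $Y$ is a branch. The set $Y$ lies in $X$ or in $S\setminus X$, so $|S\setminus Y|\ge6$. We have $K(Y)\subseteq K$, and $|Y|\ge3$ because otherwise $Y\subseteq K(Y)\subseteq K$. Thus $K(Y)=K$ and $T(Y)=T(X)$.

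The system $S\cup T(X)$ is obtained by gluing the systems $\widehat Y$ along $T(X)$. Since $S$ is not graphic, some $\widehat Y$ is not graphic. This $Y$ has at least six elements and is the required branch. ∎

### 5.5 Symmetric folds are dyadic

**Proposition 18.** *There is no counterexample.*

*Proof.* Let $(S,G)$ be a minimal counterexample. Every component of its matroid is a branch, so $S$ is connected by Lemma 16.

Suppose that $S$ is not 3-connected. Choose $X$ of minimum size with $\kappa(X)=1$ and $|X|,|S\setminus X|\ge2$. Then $|X|\le|S|/2$, and $|X|\ge3$ by Lemma 14. If an image $Y\ne X$ meets $X$, then $X\cup Y\ne S$. Submodularity and connectivity then give $\kappa(X\cap Y)=\kappa(X\setminus Y)=1$. One of these two sets has at least two elements, contrary to the choice of $X$. So $X$ is a branch, which contradicts Lemma 16.

Thus $S$ is 3-connected. By Lemmas 15 and 17, it has a branch that is excluded by Lemma 16. ∎

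A *cross ratio* of a rational matrix is a number $p$ such that $\left[\begin{smallmatrix}1&1\\p&1\end{smallmatrix}\right]$ can be obtained from it by pivoting and by scaling, permuting and deleting rows and columns. We use the following theorem of Pendavingh and van Zwam [15, Theorem 2.27]. The rows and columns of a rational matrix can be scaled so that every nonzero subdeterminant lies in the multiplicative group generated by $-1$ and the nonzero cross ratios.

**Theorem 19.** *Let $A$ be the fold of a totally unimodular matrix $M$ by a group $G$ of reflection symmetries. Then the rows and columns of $A$ can be scaled so that it becomes dyadic. If $|G|$ is odd, they can be scaled so that it becomes totally unimodular.*

*Proof.* Let $S$ consist of the nonzero columns of $[\,I\ \ M\,]$ and their negatives. This is a unimodular system, and each $(C,D)\in G$ acts on it through $C$.

Let $\Theta$ map $x\in\mathbb R^V$ to the vector of sums $\sum_{v\in P}\gamma_vx_v$ over the unipolar row orbits $P$. Then $\Theta\pi=\Theta$, and $\Theta$ is an isomorphism on the fixed space. It maps $\gamma_ve_v$ with $v\in P$ to the unit vector $e_P$. It maps $\lambda_wMe_w$ with $w\in Q$ to column $Q$ of $A$, because these vectors form one orbit. Hence $\Theta$ identifies the nonzero columns of $[\,I\ \ A\,]$ with vectors of $\pi(S)$.

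Let $p\notin\{0,1\}$ be a cross ratio of $A$. Then, modulo the span of some columns of $[\,I\ \ A\,]$, four other columns become $(1,0)$, $(0,1)$, $(1,p)$ and $(1,1)$, up to scaling and a choice of basis. Contract in $S$ orbits whose averages are the former columns. We obtain a unimodular system with an action of $G$ that has these four vectors among its averages.

By Proposition 18 the four vectors are harmonic. The numbers (3) are $1$, $|p|$ and $|1-p|$, so $p\in\{-1,\tfrac12,2\}$. If $|G|$ is odd, then no such $p$ exists by Lemma 12. Both statements now follow from the theorem of Pendavingh and van Zwam. ∎

For example, $\left[\begin{smallmatrix}1&1\\3&1\end{smallmatrix}\right]$ is a fold of a network matrix by Theorem 7. By Theorem 19, no scaling of it is the fold of a totally unimodular matrix by a group.

## 6 Discussion

The results of Section 3 bear on the order of presolving steps. If a network problem has integral right-hand sides and bounds, then its reduced polyhedron is integral, since it is the image of an integral polyhedron under $\Pi_{\mathcal Q}^\top$. By Theorem 7 the reduced matrix can be arbitrary, so a later search for totally unimodular submatrices need not recover this fact. The implied integrality found by the algorithm of [11] should therefore be passed to the solver together with the reduced model.

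The unfoldings that we construct are far too large to be used for solving linear programs, and Section 4 shows that no construction avoids this in the worst case. Our results also do not say how often non-dyadic folds occur in practice. The orders of the uniform network unfoldings of a fixed matrix are closed under addition, by taking direct sums. Lemma 9 gives a common divisor of these orders, and we do not know whether it yields the greatest one.

Section 5 gives a necessary condition for a matrix to be a symmetric fold, and Example 2 shows that the prime $2$ cannot be removed from it. We do not determine which dyadic matrices occur. Finally, our construction may use entries $-1$ even when $A$ is nonnegative. It remains open which matrices are folds of totally unimodular $0/1$ matrices.

## References

[1] G. Appa, B. Kotnyek. A bidirected generalization of network matrices. *Networks* 47 (2006).

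[2] R. Bödi, K. Herr, M. Joswig. Algorithms for highly symmetric linear and integer programs. *Math. Program.* 137 (2013).

[3] C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.

[4] T. Brylawski. Modular constructions for combinatorial geometries. *Trans. Amer. Math. Soc.* 203 (1975).

[5] J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17 (2006).

[6] M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587 (2022).

[7] F. Ekbatani, B. Natura, L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press, 2022.

[8] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA 2014*, LNCS 8737.

[9] R. Haller. Isometric copies of $\ell_\infty^n$ in Lipschitz-free spaces over finite metric spaces. arXiv:2609.16230 (2026).

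[10] C. Hojny, M. E. Pfetsch, J. Verschae. Schreier-Sims cuts meet stable set: preserving problem structure when handling symmetries. Optimization Online (2021).

[11] R. van der Hulst. Folding mixed-integer linear programs and reflection symmetries. arXiv:2603.12136 (2026).

[12] A. Itai. Two-commodity flow. *J. ACM* 25 (1978).

[13] M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly* 89 (1982).

[14] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[15] R. A. Pendavingh, S. H. M. van Zwam. Confinement of matroid representations to subsets of partial fields. *J. Combin. Theory Ser. B* 100 (2010). Numbering as in arXiv:0806.4487.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B* 28 (1980).

[18] K. Truemper. *Matroid Decomposition*. Academic Press, 1992.

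[19] T. Zaslavsky. Signed graphs. *Discrete Appl. Math.* 4 (1982).

[20] J. Oxley, C. Semple, G. Whittle. The structure of the 3-separations of 3-connected matroids. *J. Combin. Theory Ser. B* 92 (2004).
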